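\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\MI}{\hat\theta_{\mathrm{MI}}}
\newcommand{\ADI}{\hat\theta_{\mathrm{ADI}}}
\newcommand{\dto}{\xrightarrow{\mathrm d}}
\newcommand{\tvto}{\xrightarrow{\mathrm{TV}}}
\newcommand{\cI}{\mathcal I}

\title{Optimal Estimation from Privatized Data among All Estimators\\ via Matched Indirect Inference}
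\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a parameter can be estimated from a differentially private summary statistic whose mechanism has already been chosen. Wang, Chang, and Awan showed that their adaptive indirect estimator has the smallest asymptotic variance among fixed, continuously differentiable functions of the summary. We determine the optimal variance among all estimators, in the local minimax sense, and attain it by simulation. Our matched indirect estimator averages over the simulated summaries whose residuals are closest to the observed one. It supports the parametric bootstrap and needs neither a differentiable simulator nor a surrogate model. Its asymptotic variance never exceeds that of the adaptive indirect estimator. For a standard mechanism under strong privacy, it is smaller by a factor that grows without bound with the number of released statistics. To establish optimality for noise addition and objective perturbation, we prove a local limit theorem for nonlinear statistics, in which privacy noise as small as $1/n$ gives convergence in total variation.
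\end{abstract}

\section{Introduction}

Sensitive data are increasingly published through summaries that satisfy differential privacy (DP; \citealp{dwork}). The analyst who receives such a summary knows how it was produced but usually cannot change the mechanism. Clamping and regularization bias the summary, the added noise alters its distribution, and its likelihood is rarely available. It is, however, easy to simulate.

\citet{wca} used simulation to build an adaptive indirect (ADI) estimator and combined it with the parametric bootstrap (PB). Their main theorem says that ADI is consistent and asymptotically equivariant, and that no consistent estimator given by a fixed smooth function of the summary has smaller asymptotic variance. The theorem allows a non-normal limit, which arises under strong privacy.

Every competitor in that theorem is asymptotically linear in the summary, so the result is of Gauss--Markov type. It does not cover estimators that depend on the sample size, such as maximum likelihood and Bayes estimators. In this work, we remove the restriction on the competitors. The optimal variance can then be strictly smaller, and we give a simple estimator that reaches it.

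\subsection{Our contributions}

\begin{itemize}
\item We propose the matched indirect (MI) estimator and prove that it is locally asymptotically minimax among all estimators based on the summary (Theorem~\ref{thm:main}). We give an exact formula for its improvement over ADI. Given a pilot estimate, the number of simulations may grow arbitrarily slowly.
\item We prove a local limit theorem that verifies the main hypothesis from the way a statistic responds to a change of one record (Theorem~\ref{thm:llt}). It needs no density or Cram\'er condition on the statistic. Together with Propositions~\ref{prop:op} and~\ref{prop:sums}, it covers clamped moments, objective perturbation and counts, for fixed budgets and for budgets $\varepsilon_n\to0$ with $n\varepsilon_n\to\infty$.
\item We quantify the gain. Under a normal limit, the ADI variance is optimal among all estimators. Under Laplace noise, it can be suboptimal, by a factor of at most two. For the $\ell_\infty$ mechanism on $p$ means, it can be too large by a factor of order at least $p/\log p$ when $\varepsilon_n=n^{-1/2}$, and of order $p$ when $\varepsilon_n\ll n^{-1/2}$.
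\end{itemize}

\subsection{Related work}

Indirect inference is due to \citet{gmr}, and \citet{jt} proved the optimality of inverse-covariance weighting among smooth functions of a summary. \citet{lf} and \citet{fmrr} studied the posterior mean of approximate Bayesian computation (ABC) for asymptotically normal summaries. The former showed that it can match the summary-based maximum likelihood estimator, assuming a quantitative normal approximation to the density of the summary. We allow non-normal limits and derive the approximation that we need.

For privatized data, \citet{aw} gave simulation-based inference with finite-sample coverage. \citet{ap} analyzed the Gaussian mechanism in exponential families and gave a lower bound on the rate. \citet{acm} justified posterior approximations for noisy sums whose terms either have a bounded density or lie on a lattice. \citet{kv} studied efficiency for a given local privacy mechanism. The observation that least squares is poorly suited to Laplace noise appears in \citet{lwk}.

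Several of our tools are classical. The limiting optimal rule is the estimator of \citet{pitman}. Its minimaxity goes back to \citet{gs}, and the passage to a limit experiment and the rounding of a pilot are due to Le Cam; see \citet{lecam}. Keeping the best-fitting simulations is the idea behind the reverse sampler \citep{fn}, optimization Monte Carlo \citep{mw}, and regression-adjusted and nearest-neighbor ABC \citep{bzb,bcg}. MI is a linearized version of these schemes, and our analysis adapts \citet{stone77}.

Our local limit theorem is related to that of \citet{stone65} for nonlattice sums. \citet{pp} and \citet{rr} treated nonlinear statistics under other structural conditions, and \citet{bm} studied noisy lattice sums. Our proof is a discrete analogue of the stratification method \citep{dls}.

\section{Background and motivation}\label{sec:bg}

In this section, we recall the ADI estimator and the mechanisms of interest. We then give two examples in which ADI can be improved.

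\subsection{Indirect estimation}

A dataset $D=(x_1,\dots,x_n)$ is generated under $\theta\in\Theta\subseteq\R^q$, and only a summary $s\in\R^p$ is released. The law of $s$ is measurable in $\theta$ and can be simulated. The true value $\theta^*$ is interior to $\Theta$. An \emph{estimator} is any sequence of measurable functions of $s$ and of independent randomness. We write $|\cdot|$ for the Euclidean norm and $\TV(X,Y)=\sup_E|\Prob(X\in E)-\Prob(Y\in E)|$.

Fix a known rate $a_n\to\infty$. A \emph{local sequence} is $\theta_n=\theta^*+h_n/a_n$ with $h_n$ bounded. An estimator $\check\theta$ is \emph{asymptotically equivariant} if $a_n(\check\theta-\theta_n)$ has the same limit law under every local sequence. This property underlies the consistency of PB \citep{beran}.

The estimator $\ADI$ minimizes over $\theta$ the Mahalanobis distance from $s$ to summaries simulated at $\theta$ with fixed random seeds. \citet{wca} assume, among other conditions, that these summaries are differentiable in $\theta$. In their setting $a_n=\sqrt n$ and $\sqrt n(s-b(\theta^*))\dto V$ for a function $b$ with Jacobian $B$ at $\theta^*$. Put
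\begin{equation}\label{eq:Lambda}
\Sigma=\Var(V),\qquad \Lambda=(B^\top\Sigma^{-1}B)^{-1},\qquad A=\Lambda B^\top\Sigma^{-1}.
\end{equation}
Their Theorem~20 states that $\sqrt n(\ADI-\theta^*)\dto AV$ and that $\ADI$ and $s$ are asymptotically equivariant. It also states that $\Lambda=\Var(AV)$ is minimal among consistent estimators $\phi(s)$, where $\phi$ is a fixed function that is continuously differentiable at $b(\theta^*)$.

\subsection{Differential privacy}

A mechanism is $\varepsilon$-DP if changing one record changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. Additive mechanisms release $T_n(D)+\sigma_nZ$, where $Z$ is, for example, Laplace or Gaussian. If one record can move $T_n$ by an amount of order $1/n$, then $\sigma_n$ is proportional to $1/(n\varepsilon_n)$. Objective perturbation \citep{cms} instead adds a random linear term to a regularized loss before minimizing. All our procedures are post-processing and use no additional budget.

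\subsection{Inefficiency of smooth functions of the summary}

\begin{example}[Non-normal noise]\label{ex:linf}
Let $x_{ij}=\theta+u_{ij}$ for $j=1,\dots,p$ and $\theta\in[1/4,3/4]$. The $u_{ij}$ are i.i.d.\ on $[-1/4,1/4]$ with mean zero, variance $\nu$, and finite Fisher information for location. The $\ell_\infty$ mechanism \citep{su} releases $s=\bar x+Z/(n\varepsilon_n)$, where $Z$ has density proportional to $e^{-|z|_\infty}$, and is $\varepsilon_n$-DP. When $\varepsilon_n=n^{-1/2}$, ADI behaves like the average of the coordinates of $s$ and has $\Lambda\ge p/3$. We show in Section~\ref{sec:linf} that the optimal variance is $O(\log p)$.
\end{example}

\begin{example}[Hidden information]\label{ex:hidden}
Let $x_i=(\theta+u_i+u_i',\,u_i,\,u_i'')$, where $\theta$ is bounded and the $u$'s are i.i.d., bounded and centered, with variance $\nu$. Apply the Laplace mechanism with fixed $\varepsilon$ to the three means, obtaining $(m_1,m_2,m_3)$, and release
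\[
s=\Big(m_1,\ \tfrac1n\big\{\lfloor nm_3\rfloor+(1+e^{-m_2})^{-1}\big\}\Big).
\]
For fixed seeds, $s$ is affine in $\theta$. Its limit is $N(0,\operatorname{diag}(2\nu,\nu))$, so $\Lambda=2\nu$. Yet the fractional part of $ns_2$ reveals $m_2$, and the equivariant estimator $m_1-m_2$ has asymptotic variance $\nu$.
\end{example}

Example~\ref{ex:linf} calls for a new estimator. Example~\ref{ex:hidden} shows that a smooth simulator and a weak limit do not yield a bound for all estimators. One must also prove that the fine structure of the release carries no further information.

\section{Efficient estimation via matched indirect inference}

In this section, we define the MI estimator and state its optimality. We then verify the assumptions for privacy mechanisms, and finally treat lattice-valued statistics and weak limits. All proofs are in the appendix.

\subsection{Matched indirect estimator}

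For a $p\times q$ matrix $B$ of rank $q$, write $B^+=(B^\top B)^{-1}B^\top$.

\begin{definition}[Matched indirect estimator]\label{def:mi}
Let $\tilde\theta$ be a pilot estimate, rounded to the grid $a_n^{-1}\mathbb Z^q$, and let $k\le R$. All simulations below use independent seeds.
\begin{enumerate}
\item Simulate $R$ summaries at each of $\tilde\theta,\ \tilde\theta+e_1/a_n,\dots,\tilde\theta+e_q/a_n$, with averages $\bar s_0,\dots,\bar s_q$. Let $\hat B$ have columns $a_n(\bar s_j-\bar s_0)$.
\item Simulate $s^1,\dots,s^R$ at $\tilde\theta$ and put
\[
\theta^r=\tilde\theta+\hat B^+(s-s^r),\qquad d^r=|(I-\hat B\hat B^+)(s-s^r)|.
\]
\item Let $\cI$ index the $k$ smallest $d^r$, breaking ties uniformly at random, and return
\[
\MI=\frac1k\sum_{r\in\cI}\theta^r .
\]
\end{enumerate}
If a step is undefined or leaves $\Theta$, return a fixed point of $\Theta$.
\end{definition}

Here $\theta^r$ is the linearized indirect estimate for the $r$th seed, and $d^r$ is the discrepancy that no change of parameter can remove. Averaging over all seeds would give a linear estimator. Matching on $d^r$ also uses what the observed residual says about the estimation error.

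\subsection{Asymptotic properties of the matched indirect estimator}\label{sec:main}

We use three assumptions, each required under every local sequence.

\medskip
\noindent\textbf{(B1)} $V_n:=a_n(s-\beta_n)-Bh_n\tvto V$. Here $B$ has rank $q$, $V$ has a Lebesgue density and a finite second moment, and $(\beta_n,B,V)$ does not depend on the local sequence.

\noindent\textbf{(B2)} The sequence $V_n$ is uniformly integrable.

\noindent\textbf{(B3)} $a_n(\tilde\theta-\theta^*)=O_P(1)$.
\medskip

The deterministic centering $\beta_n$, the matrix $B$ and the law of $V$ need not be known. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the range of $B$. Define
\begin{equation}\label{eq:Gamma}
\mu(x)=\E[B^+V\mid Q^\top V=x],\qquad \xi(v)=B^+v-\mu(Q^\top v),\qquad \Gamma=\Var(\xi(V)).
\end{equation}
When $p=q$, there is no conditioning.

\begin{theorem}[MI asymptotics]\label{thm:main}
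Let $k=k_n\to\infty$ and $k_n/R_n\to0$.
\begin{enumerate}
\item Under \textbf{\textup{(B1--B3)}} and every local sequence,
\[
a_n(\MI-\theta_n)=\xi(V_n)+o_P(1)\dto\xi(V).
\]
Thus $\MI$ is consistent and asymptotically equivariant, and its limit has mean zero and variance $\Gamma$.
\item Under \textbf{\textup{(B1)}}, for every estimator $\check\theta$ and every $c\in\R^q$,
\[
\lim_{M\to\infty}\lim_{K\to\infty}\liminf_{n\to\infty}\ \sup_{a_n|\theta-\theta^*|\le K}\E_\theta\min\big\{M,\ a_n^2(c^\top(\check\theta-\theta))^2\big\}\ \ge\ c^\top\Gamma c.
\]
Under \textbf{\textup{(B1--B3)}}, $\MI$ attains equality for every $c$.
\item Under \textbf{\textup{(B1)}}, the limit law of every asymptotically equivariant estimator has variance $\succeq\Gamma$. Suppose \textbf{\textup{(B1)}} holds at every point $\theta$ of an open set, and $a_n(\check\theta-\theta)$ merely converges in law under each such $\theta$. Then the limit has variance $\succeq\Gamma(\theta)$ for Lebesgue almost every $\theta$ in that set.
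\item With $\Lambda$ and $A$ as in \eqref{eq:Lambda},
\[
\Lambda-\Gamma=\Var\big(\E[AV\mid Q^\top V]\big)\succeq0 .
\]
\end{enumerate}
\end{theorem}

In part~3, variances are compared direction by direction and may be infinite. By part~4, ADI is efficient exactly when the conditional mean of its limiting error does not depend on the residual. This holds if $V$ is normal or $p=q$.

\begin{corollary}[Confidence sets]\label{cor:ci}
Assume the conditions of Theorem~\ref{thm:main}, part~1, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item Let $\tau$ be continuously differentiable with a derivative of full row rank at $\theta^*$. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $|\tau(\MI(s_b))-\tau(\MI)|$, where $s_b$ is simulated at $\MI$. Then the PB set $\{t:|t-\tau(\MI)|\le\hat q\}$ covers $\tau(\theta^*)$ with probability tending to $1-\alpha$.
\item For $c\ne0$, the interval between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of $\{c^\top\theta^r:r\in\cI\}$ covers $c^\top\theta^*$ with probability tending to $1-\alpha$.
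\end{enumerate}
\end{corollary}

The second interval needs no simulations beyond those in Definition~\ref{def:mi}. As for the pilot, ADI satisfies \textbf{(B3)} whenever it is asymptotically equivariant. The next lemma supplies a pilot for non-smooth simulators.

\begin{lemma}[A pilot estimator]\label{lem:pilot}
Assume \textbf{\textup{(B1)}} and that $\Theta$ is compact. Let $b:\Theta\to\R^p$ be continuous and injective, with a derivative of rank $q$ at $\theta^*$. Suppose $\sup_\theta\Prob_\theta(a_n|s-b(\theta)|>K)\le1/4$ for some $K$ and all large $n$. For $t\in\Theta\cap a_n^{-1}\mathbb Z^q$, let $\hat b(t)$ be the coordinatewise median of $\lceil\log^2a_n\rceil$ summaries simulated at $t$. Then a minimizer of $|s-\hat b(t)|$ satisfies \textbf{\textup{(B3)}}.
\end{lemma}

\subsection{A local limit theorem for privacy mechanisms}\label{sec:llt}

We now derive \textbf{(B1)} from conditions on the model and the mechanism. Let $D'$ be $D$ with $x_1$ replaced by an independent copy $x_1'$.

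\medskip
\noindent\textbf{(M1)} The records are i.i.d.\ from $P_\theta$ on an arbitrary measurable space. Near $\theta^*$, their densities with respect to a common measure satisfy $\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2\le C|\theta-\theta'|$.

\noindent\textbf{(M2)} There is a permutation-invariant statistic $T_n$ such that, under every $\theta_n\to\theta^*$,
\[
\TV\big((D,s),\,(D,T_n(D)+\sigma_nZ)\big)\to0 .
\]
Here $Z$ is independent of $D$ and has a fixed Lebesgue density with a finite second moment. The scale satisfies $\sigma_n\to0$, $\inf_n n\sigma_n>0$ and $\sqrt n\sigma_n\to\kappa\in[0,\infty]$.

\noindent\textbf{(M3)} There is a bounded function $\psi$ such that, under every $\theta_n\to\theta^*$,
\begin{equation}\label{eq:influence}
\E\,\big|n\{T_n(D')-T_n(D)\}-\{\psi(x_1')-\psi(x_1)\}\big|^2\to0 .
\end{equation}
The map $\theta\mapsto\E_\theta\psi(x_1)$ has a derivative $B$ of rank $q$ at $\theta^*$. Write $\Sigma_\psi=\Var_{\theta^*}(\psi(x_1))$.

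\noindent\textbf{(M4)} At least one of the following holds: (a) $\kappa>0$; (b) $n\sigma_n\to\infty$ and $\Sigma_\psi\succ0$; (c) $\psi$ is \emph{nonlattice}, meaning $|\E_{\theta^*}e^{it^\top\psi(x_1)}|<1$ for every $t\neq0$.

\begin{theorem}[Local limit theorem]\label{thm:llt}
Assume \textbf{\textup{(M1--M4)}}, and let $G\sim N(0,\Sigma_\psi)$ be independent of $Z$. Then \textbf{\textup{(B1)}} holds with $\beta_n=\E_{\theta^*}T_n$ and
\[
(a_n,V)=\begin{cases}(\sqrt n,\ G+\kappa Z),&\kappa<\infty,\\ (1/\sigma_n,\ Z),&\kappa=\infty.\end{cases}
\]
If $\E|s-T_n|^2=O(\sigma_n^2)$ under local sequences, as for additive mechanisms, then \textbf{\textup{(B2)}} also holds.
\end{theorem}

The difficult case is a fixed budget. The noise is then of order $1/n$ and disappears from the limit. The nonlinear part of $T_n$ may be as large as the noise or much larger, so it cannot be discarded in total variation. We instead replace about $\delta\sqrt n$ records in a way that moves $T_n$ almost uniformly over a small cube, while barely changing the law of the dataset.

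The next result brings objective perturbation into this framework.

\begin{proposition}[Objective perturbation]\label{prop:op}
Assume \textbf{\textup{(M1)}}, let $(\sigma_n,Z_0)$ be a scale and a noise as in \textbf{\textup{(M2)}}, and let
\[
s=\operatorname*{arg\,min}_{\beta\in\mathbb B}\Big\{\frac1n\sum_{i=1}^n\ell(\beta;x_i)+\frac12\beta^\top C_n\beta+\sigma_nZ_0^\top\beta\Big\},
\]
where $\mathbb B$ is compact and convex, $C_n\succeq0$ and $C_n\to0$. Suppose $\ell$ is convex in $\beta$, with its first three derivatives bounded uniformly in $(\beta,x)$. Suppose also that $\E_{\theta^*}\nabla\ell(\beta^*;x_1)=0$ and $J:=\E_{\theta^*}\nabla^2\ell(\beta^*;x_1)\succ0$ at an interior point $\beta^*$. Then \textbf{\textup{(M2)}} and \eqref{eq:influence} hold with $Z=-J^{-1}Z_0$ and $\psi=-J^{-1}\nabla\ell(\beta^*;\cdot)$, and $\E|s-T_n|^2=O(\sigma_n^2)$.
\end{proposition}

Both \textbf{(M2)} and \eqref{eq:influence} are preserved when releases with independent noises and proportional scales are concatenated.

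\subsection{Lattice settings and weak limits}\label{sec:lattice}

Some condition like \textbf{(M4)} is needed for \textbf{(B1)}. For a Bernoulli mean with Laplace noise and fixed $\varepsilon$, the quantity $\E e^{2\pi i ns}$ is a nonzero constant, whereas \textbf{(B1)} would force it to vanish. For sums, the efficiency result holds regardless.

\begin{proposition}[Arbitrary bounded sums]\label{prop:sums}
Let $s=n^{-1}\sum_i\psi(x_i)+\sigma_nZ$ satisfy \textbf{\textup{(M1--M3)}} with $\kappa=0$, and let $P_\theta\ll P_{\theta^*}$ near $\theta^*$. Let $\circ$ denote restriction to a maximal set of coordinates on which $\Sigma_\psi$ is nonsingular, and put $\Gamma=(B^{\circ\top}(\Sigma_\psi^\circ)^{-1}B^\circ)^{-1}$. Then the lower bounds in Theorem~\ref{thm:main}, parts~2 and~3, hold for estimators based on $s$, with these hypotheses in place of \textbf{\textup{(B1)}}. Under \textbf{\textup{(B3)}}, they are attained by MI applied to the summary $s^\circ+n^{-3/4}W$, where $W$ is independent standard normal noise.
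\end{proposition}

The improvement over ADI also persists when only a weak limit is known.

\begin{proposition}[Weak limits]\label{prop:weak}
Assume \textbf{\textup{(B2)}} and \textbf{\textup{(B3)}}, and assume \textbf{\textup{(B1)}} with convergence in law and no density requirement. For fixed $w>0$, MI applied to $s+wW/a_n$ is asymptotically equivariant with a variance $\Gamma_w$, and $\Gamma_w\to\Gamma$ as $w\to0$. For some sequence $w_n\to0$, its limit law is $\xi(V)$ under every local sequence.
\end{proposition}

\begin{remark}
The weak form of \textbf{(B1)} is the asymptotic equivariance of $s$. Hence Proposition~\ref{prop:weak} applies whenever \textbf{(B2)} and the conclusions of \citet[Theorem~20]{wca} hold. The sequence $w_n$ is not explicit. Example~\ref{ex:hidden} rules out a matching lower bound at this generality.
\end{remark}

\section{Examples}\label{sec:examples}

In this section, we first revisit the four settings of \citet{wca} and then compare $\Gamma$ with $\Lambda$ under strong privacy.

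\subsection{Normal, regression and naive Bayes models}

All four models satisfy \textbf{(M1)} at interior parameter values. Like \citet{wca}, we assume that $B$ has full rank. To check \textbf{(M4)}(c), note that $|\E e^{it^\top\psi}|=1$ confines $t^\top\psi$ to a discrete set. It is then constant on any connected open region where $\psi$ is continuous and the record has a positive density.

\emph{Location-scale normal.} The statistic consists of the mean and variance of the clamped records $\tilde x_i$. With $m^*=\E_{\theta^*}\tilde x_1$ and $\psi=(\tilde x,(\tilde x-m^*)^2)$, the error in \eqref{eq:influence} is $O(|n^{-1}\sum_i\tilde x_i-m^*|+1/n)$. For $t\ne0$, the polynomial $t^\top\psi$ is not constant inside the clamping interval, so $\psi$ is nonlattice.

\emph{Linear regression.} The statistic averages clamped versions of $(x,y,x^2,y^2,xy)$. No clamp is active near the origin, so $\psi$ is again nonlattice.

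\emph{Logistic regression.} The release combines objective perturbation, which we take over a compact convex coefficient set, with two noisy moments of a beta-distributed covariate. Writing $\pi(x)$ for the success probability, we have
\[
t^\top\psi=(y-\pi(x))(c_0+c_1x)+c_2x+c_3x^2+\text{constant},
\]
where $t\mapsto c$ is invertible. Suppose this is constant in $x$ for both $y=0$ and $y=1$. Subtracting gives $c_1=0$. If the true slope is nonzero, then $\pi$ is not a polynomial, and so $c=0$. Thus $\psi$ is nonlattice at every nonzero slope.

\emph{Naive Bayes.} The statistic consists of linearly dependent counts, and Proposition~\ref{prop:sums} applies. The discrete model is simulated directly.

At a fixed budget, the limits in these settings are normal. The optimal linear variance is therefore also the local minimax bound among all estimators.

\subsection{Laplace mechanism}

\begin{proposition}\label{prop:laplace}
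Let $V=G+Z$, where $G\sim N(0,\Sigma_\psi)$ and the $Z_j$ are Laplace with scales $\lambda_j>0$, all independent. Then $\Lambda/2\preceq\Gamma\preceq\Lambda$. Moreover, $c^\top\Gamma c<c^\top\Lambda c$ if $\sum_j(A^\top c)_j\lambda_j^4t_j^3\ne0$ for some $t$ with $B^\top t=0$.
\end{proposition}

For instance, let $p\ge3$, $B=(1,\dots,1)^\top$ and $\Sigma_\psi=\nu I$, with equal scales. Taking $t=(2,-1,-1,0,\dots,0)^\top$ shows that MI strictly improves on ADI.

\subsection{The $\ell_\infty$ mechanism}\label{sec:linf}

\begin{proposition}\label{prop:linf}
In Example~\ref{ex:linf}, if $\varepsilon_n=n^{-1/2}$, then
\[
\Lambda=\frac\nu p+\frac{(p+1)(p+2)}{3p},\qquad \Gamma\le\Big(\sqrt2+\tfrac12\sqrt{\log(\sqrt2\,p)}\Big)^2 .
\]
If $n^{-1}\ll\varepsilon_n\ll n^{-1/2}$, then $a_n=n\varepsilon_n$, $\Gamma=2$ and $\Lambda/\Gamma=(p+1)(p+2)/(6p)$.
\end{proposition}

For $p=100$ and $\varepsilon_n=n^{-1/2}$, this gives $\Lambda>34$ and $\Gamma<6.4$.

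\section{Discussion}

For the mechanisms considered here, the released summary behaves locally like one observation from a location family, and MI attains the optimal variance in that family. A strict gain over ADI requires more statistics than parameters and a non-normal limit. Otherwise, our results strengthen the optimality guarantee and remove the need for a smooth simulator.

The theory is asymptotic, with fixed dimensions and a correctly specified model. Matching takes place in dimension $p-q$, so many simulations may be needed in practice when $p-q$ is large. We have not studied finite-sample performance. Our optimality criterion is variance, and we do not claim that the sets in Corollary~\ref{cor:ci} have minimal size.

\appendix
\section{Proofs and technical details}

We use the following facts throughout.

\begin{lemma}\label{lem:smooth}
\textup{(a)} Let $Y_n\tvto Y$, where $Y$ has a Lebesgue density. Let $L_n\to L$ be matrices with $L$ invertible, and let $U_n\dto U$ with $U_n$ independent of $Y_n$. Then $L_nY_n+U_n\tvto LY+U$, with $U$ independent of $Y$.

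\textup{(b)} If $X_n\tvto X$, $X_n'\tvto X$ and $X_n-X_n'=o_P(1)$, then $g(X_n)-g(X_n')=o_P(1)$ for every measurable $g$.
\end{lemma}

\begin{proof}
For (a), we may replace $Y_n$ by $Y$. The law of $LY+u$ is continuous in $(L,u)$ in total variation at invertible $L$, by $L^1$ approximation of the density with continuous, compactly supported functions. Now use an almost surely convergent representation of $U_n$. For (b), Lusin's theorem gives a uniformly continuous $\varphi$ with $\Prob(g(X)\ne\varphi(X))$ arbitrarily small, and the claim holds for $\varphi$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

We need an inequality of \citet{stone77}. Let $X^0,\dots,X^R$ be i.i.d.\ in $\R^d$, and let $\cI$ index the $k$ nearest neighbors of $X^0$ among the others, with random tie-breaking. Then, for every measurable $g\ge0$,
\begin{equation}\label{eq:stone}
\E\,\frac1k\sum_{r\in\cI}g(X^r)\le C_d\,\E g(X^0),
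\end{equation}
where $C_d$ depends only on $d$.

\begin{lemma}[Nearest neighbors in a triangular array]\label{lem:knn}
Let $(U_n^r,X_n^r)$, $1\le r\le R_n$, be i.i.d.\ copies of $(U_n,X_n)\tvto(U,X)$, with $U_n$ uniformly integrable. Let $X_n^0\tvto X$ be independent of them, let $\cI$ index its $k_n$ nearest neighbors, and put $m(x)=\E[U\mid X=x]$. If $k_n\to\infty$ and $k_n/R_n\to0$, then
\[
k_n^{-1}\sum_{r\in\cI}U_n^r=m(X_n^0)+o_P(1).
\]
\end{lemma}

\begin{proof}
We may take $U$ scalar. At a total variation cost of $o(1)$, we may also give $X_n^0$ the law of $X_n$.

Fix $\eta>0$. Let a bar denote clamping to $[-M,M]$, with $M$ so large that $\E|U_n-\bar U_n|\le\eta$ for all $n$ and $\E|U-\bar U|\le\eta$. Put $\bar m_n(x)=\E[\bar U_n\mid X_n=x]$ and $\bar m(x)=\E[\bar U\mid X=x]$. Choose a bounded, uniformly continuous $\varphi$ with $\E|(\bar m-\varphi)(X)|\le\eta$. By convergence in total variation,
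\[
\E|(\bar m_n-\varphi)(X_n)|=\sup_{|g|\le1}\E[(\bar U_n-\varphi(X_n))g(X_n)]\to\E|(\bar m-\varphi)(X)|\le\eta .
\]
Average the following identity over $r\in\cI$:
\[
U_n^r-\varphi(X_n^0)=(U_n^r-\bar U_n^r)+(\bar U_n^r-\bar m_n(X_n^r))+(\bar m_n-\varphi)(X_n^r)+(\varphi(X_n^r)-\varphi(X_n^0)).
\]
By \eqref{eq:stone}, the first and third averages each have expected absolute value at most $C_d\eta+o(1)$. Given the $X$'s and $\cI$, the terms of the second are independent and centered, so its second moment is at most $M^2/k_n$.

For the fourth, cover a set of limiting probability at least $1-\delta$ by $L$ disjoint cells of diameter at most $\delta$. At most $Lk_n$ of the $R_n+1$ points lie in cells that contain at most $k_n$ points. By exchangeability, the $k_n$th neighbor of $X_n^0$ is farther than $\delta$ with probability at most $\delta+Lk_n/(R_n+1)+o(1)$. Hence the fourth average is $o_P(1)$.

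Finally, $\Prob(|(\varphi-m)(X_n^0)|>\sqrt\eta)\le2\sqrt\eta+o(1)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Write $U=B^+V$ and $X=Q^\top V$.

\medskip\noindent\textbf{(1) The asymptotic distribution.}
First suppose that the pilot is a deterministic local sequence $\theta^*+g_n/a_n$. Each column of $\hat B-B$ is a difference of two averages of $R_n$ i.i.d.\ variables that are uniformly integrable and converge in law to $V$. By truncation, both averages converge in probability to $\E V$. So $\hat B\to B$ in probability.

Since $\hat B$ is independent of $s,s^1,\dots,s^R$, it suffices to prove the expansion with $\hat B$ replaced by an arbitrary deterministic sequence $B_n\to B$. Choose corresponding orthonormal complements $Q_n\to Q$. Put
\begin{align*}
V_n^r&=a_n(s^r-\beta_n)-Bg_n, & U_n^r&=B_n^+V_n^r, \qquad X_n^r=Q_n^\top V_n^r,\\
U_n^0&=B_n^+V_n+(B_n^+B-I)(h_n-g_n), & X_n^0&=Q_n^\top V_n+Q_n^\top B(h_n-g_n).
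\end{align*}
Because $a_n(s-s^r)=B(h_n-g_n)+V_n-V_n^r$, we have
\begin{equation}\label{eq:rep}
a_n(\theta^r-\theta_n)=U_n^0-U_n^r,\qquad a_nd^r=|X_n^0-X_n^r| .
\end{equation}
The map $v\mapsto(B^+v,Q^\top v)$ is invertible and $Q_n^\top B\to0$. Lemma~\ref{lem:smooth}(a) therefore gives $(U_n^r,X_n^r)\tvto(U,X)$ and $X_n^0\tvto X$. Lemmas~\ref{lem:knn} and~\ref{lem:smooth}(b) now give
\[
k^{-1}\sum_{r\in\cI}U_n^r=\mu(X_n^0)+o_P(1)=\mu(Q^\top V_n)+o_P(1).
\]
(For $p=q$, this is the weak law of large numbers.) Since $U_n^0=B^+V_n+o_P(1)$, the expansion follows. Also $\xi(V_n)\dto\xi(V)$, because $V_n$ converges in total variation. The fallback in Definition~\ref{def:mi} is used with probability tending to zero.

Now let the pilot be random. Attach independent simulations to each grid point $t$, and let $\hat\theta[t]$ be the resulting estimator, so that $\MI=\hat\theta[\tilde\theta]$. At most $(2K+1)^q$ grid points lie within $K/a_n$ of $\theta^*$. Taking the maximum over these points,
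\begin{align*}
\Prob\big(|a_n(\MI-\theta_n)-\xi(V_n)|>\delta\big)\le{}&\Prob(a_n|\tilde\theta-\theta^*|>K)\\
&+(2K+1)^q\max_t\Prob\big(|a_n(\hat\theta[t]-\theta_n)-\xi(V_n)|>\delta\big).
\end{align*}
The maximum tends to zero by the deterministic case. Let $K\to\infty$ and use \textbf{(B3)}.

\medskip\noindent\textbf{(2) The minimax bound.}
Let $L_M(z)=\min\{M,(c^\top z)^2\}$ and
\[
\gamma_M=\E\inf_{z}\E[L_M(U-z)\mid X].
\]
Let $H$ be uniform on $[-K,K]^q$ and independent of $V$. By \textbf{(B1)}, the law of $a_n(s-\beta_n)$ under $\theta^*+h/a_n$ approaches that of $Bh+V$ in total variation, uniformly on this cube. Observing $BH+V$ is equivalent to observing $(H+U,X)$. Hence the risk of $\check\theta$, averaged over $H$, equals
\[
\E L_M\big(\delta_n(H+U,X)-(H+U)+U\big)+o(1)
\]
for some randomized rule $\delta_n$.

The total variation distance between $(H+U,U,X)$ and $(H,U,X)$ is at most $\epsilon_K:=\E\min\{1,|U|_1/(2K)\}$, which tends to zero as $K\to\infty$. Also $\E L_M(\delta_n(H,X)-H+U)\ge\gamma_M$, because $H$ and the randomization are independent of $(U,X)$. Therefore
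\begin{equation}\label{eq:bayes}
\liminf_n\frac1{(2K)^q}\int_{[-K,K]^q}\E_{\theta^*+h/a_n}L_M\big(a_n(\check\theta-\theta^*)-h\big)\,dh\ \ge\ \gamma_M-M\epsilon_K .
\end{equation}

For a scalar $Y$ with finite variance, $\inf_t\E\min\{M,(Y-t)^2\}$ increases to $\Var(Y)$. Indeed, the infimum is at most $\Var(Y)$. By Fatou's lemma, near-minimizers stay bounded as $M\to\infty$, and the limit along a convergent subsequence is at least $\Var(Y)$. Applying this conditionally on $X$ gives $\gamma_M\uparrow\E\Var(c^\top U\mid X)=c^\top\Gamma c$. A supremum is at least an average, so the bound follows.

For $\MI$, part~1 shows that the supremum converges to $\E L_M(\xi(V))$ for every $K$. This gives equality.

\medskip\noindent\textbf{(3) Variances of limit laws.}
Suppose that, along a subsequence, $a_n(\check\theta-\theta^*)-h\dto Y$ under $\theta^*+h/a_n$ for almost every $h$. Apply \eqref{eq:bayes} to $\check\theta-z/a_n$ and use dominated convergence. Letting $K\to\infty$ and then $M\to\infty$ gives $\E(c^\top(Y-z))^2\ge c^\top\Gamma c$ for all $z$. This proves the first claim.

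For the second, we use \citet[Lemma~8.10]{vdv}. It states that if $a_n(\check\theta-\theta)\dto Y_\theta$ under almost every $\theta$, then there is a subsequence along which $a_n(\check\theta-\theta)-h\dto Y_\theta$ under $\theta+h/a_n$ for almost every $(\theta,h)$. By Fubini's theorem, the preceding argument applies at almost every $\theta$.

\medskip\noindent\textbf{(4) Comparison with ADI.}
Since $(A-B^+)B=0$, the vector $AV-U$ is a function of $X$. Thus $\xi(V)=AV-\E[AV\mid X]$, and the claim is the law of total variance.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:ci}]
The map $(u,x)\mapsto(u-\mu(x),x)$ preserves Lebesgue measure, so $\xi(V)$ has a density. Consider the distribution function of $a_n|\tau(\MI)-\tau(\theta)|$ under $\theta=\theta^*+h/a_n$. By part~1 of the theorem and the delta method, it converges to that of $|\tau'(\theta^*)\xi(V)|$, which is continuous. The convergence is uniform in the argument and over bounded $h$. Substituting $h=a_n(\MI-\theta^*)=O_P(1)$ shows that the PB distribution function converges uniformly in probability to the same limit. This gives the first claim.

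For the second, take a deterministic pilot. Let $\hat F$ be the empirical distribution function of $\{c^\top U_n^r:r\in\cI\}$, and let $F(\cdot\mid x)$ be the conditional distribution function of $c^\top U$ given $X=x$. The latter is continuous. Applying the proof of part~1 to indicators gives $\hat F(t)=F(t\mid Q^\top V_n)+o_P(1)$ for each $t$.

For any finite grid, $c^\top U_n^0$ and $c^\top B^+V_n$ lie in the same open cell with probability tending to one. By monotonicity and refinement of the grid, both $\hat F(c^\top U_n^0)$ and its left limit equal $F(c^\top B^+V_n\mid Q^\top V_n)+o_P(1)$. By \eqref{eq:rep}, these are the proportions of retained $c^\top\theta^r$ that weakly and strictly exceed $c^\top\theta_n$. The union bound in part~1 extends this expansion to the random pilot. Since $F(c^\top U\mid X)$ is uniform on $[0,1]$, the claim follows.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:pilot}]
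There are $O(a_n^q)$ grid points. By Hoeffding's inequality, $\max_t|\hat b(t)-b(t)|_\infty\le K/a_n$ except with probability $O(a_n^qe^{-\log^2a_n/8})=o(1)$. The tail bound at $\theta^*$ and \textbf{(B1)} give $\beta_n-b(\theta^*)=O(1/a_n)$. Hence $s-b(\theta^*)=O_P(1/a_n)$ under local sequences. Comparing the minimizer with the grid point nearest to $\theta^*$ yields $b(\tilde\theta)-b(\theta^*)=O_P(1/a_n)$. Finally, compactness, injectivity and the rank condition give $|b(\theta)-b(\theta^*)|\ge c_0|\theta-\theta^*|$ on $\Theta$ for some $c_0>0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:llt}}

We first identify the weak limit. Let $a_n$ and $\beta_n$ be as in Theorem~\ref{thm:llt}, so that $a_n=O(\sqrt n)$.

\begin{lemma}\label{lem:linear}
Under \textbf{\textup{(M1)}}, \textbf{\textup{(M3)}} and any local sequence,
\[
a_n(T_n-\beta_n)-Bh_n-\frac{a_n}n\sum_{i=1}^n\{\psi(x_i)-\E_{\theta_n}\psi\}\to0\quad\text{in }L^2 .
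\]
Hence $a_n(T_n-\beta_n)-Bh_n$ is bounded in $L^2$. It converges in law to $G$ if $a_n=\sqrt n$, and to zero if $a_n=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Let $\rho$ be a coordinate of $nT_n-\sum_i\psi(x_i)$. By the Efron--Stein inequality and \eqref{eq:influence}, $\Var_\theta(\rho)=o(n)$ uniformly on the segment from $\theta^*$ to $\theta_n$.

Let $f,g$ be two densities of $D$ with $\|\sqrt f-\sqrt g\|_2\le1/2$. Let $d$ be the distance between the two means of $\rho$, and let $\bar\rho$ be their midpoint. By Cauchy--Schwarz,
\[
d=\Big|\int(\rho-\bar\rho)(\sqrt f+\sqrt g)(\sqrt f-\sqrt g)\Big|\le\tfrac12\{\operatorname{sd}_f(\rho)+\operatorname{sd}_g(\rho)+d\},
\]
so $d\le\operatorname{sd}_f(\rho)+\operatorname{sd}_g(\rho)$. Squared Hellinger distance is subadditive over products. By \textbf{(M1)}, the segment can therefore be divided into $O(\sqrt n/a_n)$ steps of this kind, and $\E_{\theta_n}\rho-\E_{\theta^*}\rho=o(n/a_n)$. Thus $(a_n/n)(\rho-\E_{\theta^*}\rho)\to0$ in $L^2$.

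The expansion now follows from $a_n(\E_{\theta_n}\psi-\E_{\theta^*}\psi)=Bh_n+o(1)$. The remaining claims follow from the boundedness of $\psi$ and Lindeberg's theorem.
\end{proof}

\begin{lemma}[Planted records]\label{lem:plant}
Let $P(E_i)\ge\pi>0$ for $i=1,\dots,l$. Draw one record from each $P(\cdot\mid E_i)$ and $N-l$ records from $P$, independently, and shuffle them uniformly. The density $L$ of the result with respect to $P^N$ satisfies $\int L^2dP^N\le e^{l^2/(\pi N)}$. Its total variation distance from $P^N$ is therefore at most $(e^{l^2/(\pi N)}-1)^{1/2}$.
\end{lemma}

\begin{proof}
The density $L$ is the average of $\prod_i1_{E_i}(x_{\sigma(i)})/P(E_i)$ over injections $\sigma$. Expanding the square gives $\int L^2dP^N\le\E\pi^{-O}$, where $O$ is the overlap of two independent uniform $l$-subsets of $\{1,\dots,N\}$. Since $\E\binom Oj\le\binom lj(l/N)^j$,
\[
\E\pi^{-O}=\sum_j(\pi^{-1}-1)^j\,\E\binom Oj\le\Big(1+\frac l{\pi N}\Big)^l .\qedhere
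\]
\end{proof}

\begin{lemma}[Maps close to the identity]\label{lem:identity}
Let $\zeta$ be uniform on $[0,1]^p$, let $u:[0,1]^p\to\R^p$ be Lipschitz, and put $\|u\|_{1,1}=\int(|u|+|\nabla u|)$. Then $\TV(\zeta+u(\zeta),\zeta)\le C_p\|u\|_{1,1}^{1/2}$.
\end{lemma}

\begin{proof}
We use the Lipschitz approximation lemma of \citet{af}. For each $\lambda>0$, it gives a function $u_\lambda$ whose supremum norm and Lipschitz constant are at most $\lambda$, and which differs from $u$ on a set of volume at most $C_p\|u\|_{1,1}/\lambda$.

Let $\lambda\le1/2$. The map $x\mapsto x+u_\lambda(x)$ is injective, and its inverse is $(1-\lambda)^{-1}$-Lipschitz. It sends at most $2p\lambda$ of the mass outside the cube. For every Borel set $E$, it follows that
\[
\Prob(\zeta+u(\zeta)\in E)\le C_p\|u\|_{1,1}/\lambda+2p\lambda+(1-\lambda)^{-p}\,\Prob(\zeta\in E).
\]
Take $\lambda=\|u\|_{1,1}^{1/2}$. If this is zero or exceeds $1/2$, the claim is trivial.
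\end{proof}

The next lemma is the main step. Write $S_n=nT_n(D)$. Let $\mathbb G$ be the closed subgroup of $\R^p$ generated by differences of points in the support of $\psi(x_1)$ under $\theta^*$.

\begin{lemma}\label{lem:core}
Assume \textbf{\textup{(M1)}}, \textbf{\textup{(M3)}} and $\Sigma_\psi\succ0$, and fix a local sequence with $a_n=\sqrt n$. Let $Z_n=o_P(\sqrt n)$ be independent of $D$, and suppose that
\[
\omega(t):=\sup_n\sup_{|v|\le t}\TV(Z_n+v,Z_n)\to0\quad\text{as }t\to0.
\]
Let $\mathbb H=\{v:\TV(S_n+Z_n+v,\,S_n+Z_n)\to0\}$.
\begin{enumerate}
\item $\mathbb H$ contains $\mathbb G$.
\item If $\mathbb H=\R^p$, then $n^{-1/2}(S_n+Z_n-n\beta_n)-Bh_n\tvto G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=P_{\theta_n}$. For any pair $(Y,Y')$ independent of $Z_n$, conditioning gives
\begin{equation}\label{eq:couple}
\TV(Y+Z_n,Y'+Z_n)\le\E\,\omega(|Y-Y'|).
\end{equation}
For a support point $y$ and $\eta>0$, put $E_y=\{x:|\psi(x)-y|<\eta\}$. By \textbf{(M1)}, $P(E_y)$ is bounded away from zero for large $n$.

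\medskip\noindent\textbf{(1) Invariance under bounded shifts.}
The set $\mathbb H$ is a group, and it is closed because $\omega(t)\to0$. Take support points $y,y'$. Form two datasets that share $n-1$ records drawn from $P$, and draw their first records independently from $P(\cdot\mid E_y)$ and $P(\cdot\mid E_{y'})$. Let $S,S'$ be the corresponding values of $nT_n$.

By Lemma~\ref{lem:plant} with $l=1$ and permutation invariance, both are within $o(1)$ of $S_n$ in total variation. The joint law of the two datasets has a bounded density with respect to that of $(D,D')$. So \eqref{eq:influence} gives $|S'-S-(y'-y)|\le2\eta+o_P(1)$. By \eqref{eq:couple},
\[
\limsup_n\TV(S_n+Z_n+y'-y,\ S_n+Z_n)\le\omega(3\eta).
\]
Letting $\eta\to0$ shows that $y'-y\in\mathbb H$.

\medskip\noindent\textbf{(2) Smoothing at scale $\sqrt n$.}
Choose affinely independent support points $y_0,\dots,y_p$. An invertible linear change of coordinates preserves the hypotheses and the conclusion, so assume $y_j-y_0=e_j$. Fix $\eta,\delta>0$. Choose $\pi=\pi(\eta)>0$ with $P(E_{y_j})\ge\pi$ for all $j$ and large $n$, and put $m=\lceil\delta\sqrt n\rceil$. Below, $C$ depends only on $p$.

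\emph{A grid of datasets.} Independently, draw $n-pm$ records from $P$ and draw
\[
w_{ji}\sim P(\cdot\mid E_{y_0}),\qquad w_{ji}'\sim P(\cdot\mid E_{y_j}),\qquad 1\le j\le p,\quad1\le i\le m.
\]
For $t\in\{0,\dots,m\}^p$, complete the dataset with $w'_{ji}$ when $i\le t_j$ and with $w_{ji}$ otherwise. Let $S(t)$ be the resulting value of $nT_n$. Lemma~\ref{lem:plant} gives, uniformly in $t$,
\begin{equation}\label{eq:planted}
\TV(S(t),S_n)\le\epsilon+o(1),\qquad \epsilon:=(e^{p^2\delta^2/\pi}-1)^{1/2}.
\end{equation}

Put $\rho(t)=S(t)-S(0)-t$. The datasets at $t$ and $t+e_j$ differ in one record. Place that record first and shuffle the common ones. By Lemma~\ref{lem:plant}, the density of this pair with respect to the law of $(D,D')$ has second moment at most $\pi^{-2}e^{(pm)^2/(\pi(n-1))}=O(1)$. Cauchy--Schwarz and \eqref{eq:influence} give, uniformly over the edges of the grid and for large $n$,
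\begin{equation}\label{eq:edge}
\E|\rho(t+e_j)-\rho(t)|\le2\eta+o(1)\le3\eta .
\end{equation}
Summing along a path from the origin gives $\E|\rho(t)|\le3pm\eta$.

\emph{Interpolation.} Extend $\rho$ to $[0,m]^p$ by multilinear interpolation. On each unit cell, its gradient and its oscillation are bounded by $C$ times the sum of the norms of the increments along the edges of that cell. Let $Y$ be uniform on $[0,m)^p$, independent of everything else, and put $u(x)=\rho(mx)/m$. Then \eqref{eq:edge} gives
\begin{equation}\label{eq:small}
\E|\rho(Y)-\rho(\lfloor Y\rfloor)|\le C\eta,\qquad \E\|u\|_{1,1}\le C\eta .
\end{equation}

\emph{Comparison of laws.} The vector $\zeta=Y-\lfloor Y\rfloor$ is uniform on the unit cube and independent of $\lfloor Y\rfloor$. In the following chain, the right column bounds the total variation error of each step, up to $o(1)$:
\begin{align*}
S_n+Z_n&\approx S_n+\zeta+Z_n &&0\\
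&\approx S(\lfloor Y\rfloor)+\zeta+Z_n=S(0)+Y+\rho(\lfloor Y\rfloor)+Z_n &&\epsilon\\
&\approx S(0)+Y+\rho(Y)+Z_n &&\omega(\sqrt\eta)+C\sqrt\eta\\
&\approx S(0)+Y+Z_n &&C\sqrt\eta\\
&\approx S_n+Y+Z_n &&\epsilon .
\end{align*}
The first step uses $\mathbb H=\R^p$ and dominated convergence. The second and fifth use \eqref{eq:planted}. The third uses \eqref{eq:couple}, \eqref{eq:small} and Markov's inequality. The fourth applies Lemma~\ref{lem:identity} conditionally on all the records, followed by Jensen's inequality and \eqref{eq:small}.

By Lemmas~\ref{lem:linear} and~\ref{lem:smooth}(a), $n^{-1/2}(S_n+Y+Z_n-n\beta_n)-Bh_n\tvto G+\delta\zeta$. Hence
\[
\limsup_n\TV\big(n^{-1/2}(S_n+Z_n-n\beta_n)-Bh_n,\ G\big)\le2\epsilon+\omega(\sqrt\eta)+C\sqrt\eta+\TV(G+\delta\zeta,G).
\]
Let $\delta\to0$ with $\eta$ fixed, and then let $\eta\to0$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:llt}]
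To prove \textbf{(B1)}, we may replace $s$ by $T_n+\sigma_nZ$. If $\kappa>0$, apply Lemmas~\ref{lem:linear} and~\ref{lem:smooth}(a).

If $\kappa=0$, then \textbf{(M4)}(b) or (c) holds, and either implies $\Sigma_\psi\succ0$. The noise $Z_n=n\sigma_nZ$ satisfies the hypotheses of Lemma~\ref{lem:core}, because $\inf_nn\sigma_n>0$ and translation is continuous in $L^1$. Under (b), $\TV(Z_n+v,Z_n)\to0$ for all $v$. Under (c), $\mathbb G=\R^p$, since every proper closed subgroup lies in $\{v:t^\top v\in2\pi\mathbb Z\}$ for some $t\ne0$. In both cases $\mathbb H=\R^p$, and \textbf{(B1)} follows.

Under the additional moment condition, $V_n$ is bounded in $L^2$ by Lemma~\ref{lem:linear} and $a_n\sigma_n=O(1)$. This gives \textbf{(B2)}.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:op}]
Let $T_n$ be the minimizer of smallest norm when $Z_0=0$, and put $g_D(\beta)=n^{-1}\sum_i\nabla\ell(\beta;x_i)+C_n\beta$. For small fixed $\eta>0$, let $\mathcal E$ be the set of datasets with $|g_D(\beta^*)|\le\eta^2$ and $\|\nabla g_D(\beta^*)-J\|\le\eta$. Under $\theta_n\to\theta^*$, Hoeffding's inequality shows that $\Prob(D\notin\mathcal E)$ is exponentially small in $n$.

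Let $D\in\mathcal E$ and $|v|\le\eta^2$. The map $\beta\mapsto\beta-J^{-1}(g_D(\beta)+v)$ is a contraction of the ball of radius $\eta$ about $\beta^*$, with constant $O(\eta)$. By convexity, its fixed point $\beta_D(v)$ is the unique minimizer of the objective with linear term $v^\top\beta$. Subtracting two fixed-point equations gives
\begin{equation}\label{eq:inverse}
\beta_D(v)-\beta_D(v')=-J^{-1}(v-v')+O(\eta|v-v'|).
\end{equation}

If $D,D'\in\mathcal E$ and $n$ is large, then $T_n(D)=\beta_D(0)$ and $T_n(D')=\beta_D(v)$, where
\[
nv=\nabla\ell(T_n(D');x_1')-\nabla\ell(T_n(D');x_1).
\]
The error in \eqref{eq:influence} is then $O(\eta)$. Otherwise it is $O(n)$, on an event of exponentially small probability. As $\eta$ is arbitrary, \eqref{eq:influence} holds.

For $D\in\mathcal E$ and $|Z_0|\le\eta^2/\sigma_n$, equation \eqref{eq:inverse} gives $(s-T_n)/\sigma_n=-J^{-1}(Z_0+u_D(Z_0))$, where $u_D(0)=0$ and $u_D$ is $O(\eta)$-Lipschitz. Approximate the law of $Z_0$ within $\delta$ in total variation by a finite mixture of uniform laws on cubes. Applying Lemma~\ref{lem:identity} on each cube bounds the distance in \textbf{(M2)} by $2\delta+C_\delta\sqrt\eta+o(1)$. Let $\eta\to0$ and then $\delta\to0$.

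Finally, on $\mathcal E$ we have $|s-T_n|\le C_\eta\sigma_n|Z_0|$. This follows from \eqref{eq:inverse} if $\sigma_n|Z_0|\le\eta^2$, and from the boundedness of $\mathbb B$ otherwise. The complement of $\mathcal E$ contributes $o(n^{-2})=o(\sigma_n^2)$ to $\E|s-T_n|^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lattice}}

\begin{proof}[Proof for Proposition~\ref{prop:sums}]
Near $\theta^*$, $\psi$ is almost surely a fixed affine function of $\psi^\circ\in\R^d$. In particular, $B^\circ$ has rank $q$. Theorem~\ref{thm:llt}, with \textbf{(M4)}(b), applies to $S_n^\circ/n+n^{-3/4}W$. By Lemma~\ref{lem:smooth}(a), adding $\sigma_nZ^\circ$ preserves \textbf{(B1)}, and it also preserves \textbf{(B2)}. This proves attainment.

For the lower bounds, use the structure of closed subgroups of $\R^d$ to choose coordinates in which the group of $\psi^\circ$ is $\mathbb G=\R^j\times\mathbb Z^{d-j}$. Apply Lemma~\ref{lem:core} to $S_n^\circ$, with a noise $Z^\eta$ that is uniform on $[0,\eta)^j\times[0,1)^{d-j}$.

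Let $Y_L$ be independent and uniform on $[0,L)^j\times\{0,\dots,L-1\}^{d-j}$. Since $\mathbb G\subseteq\mathbb H$, adding $Y_L$ changes the law of $S_n^\circ+Z^\eta$ by $o(1)$ for each fixed $L$. Moreover, $\TV(Z^\eta+Y_L+v,Z^\eta+Y_L)\le|v|_1/L$. Letting $L\to\infty$ gives $\mathbb H=\R^d$. Hence $(S_n^\circ+Z^\eta)/n$ satisfies \textbf{(B1)} with limit $N(0,\Sigma_\psi^\circ)$.

For a support point $y_0$, we have $S_n^\circ\in ny_0+\mathbb G$ almost surely. Subtracting $ny_0$ from $S_n^\circ+Z^\eta$ and rounding down the last $d-j$ coordinates therefore recovers $S_n^\circ$, and so $S_n$, up to an error $C\eta$. Now add an independent copy of $n\sigma_nZ$. By \eqref{eq:couple}, the result has a law within $\omega(C\eta)$ of that of $ns$, where $\omega$ is the modulus of the noises $n\sigma_nZ$.

This construction does not depend on $h$. Thus \eqref{eq:bayes} holds for every estimator based on $s$, up to $M\omega(C\eta)$. Let $\eta\to0$. Both lower bounds were deduced from \eqref{eq:bayes}.
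\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:weak}]
By Lemma~\ref{lem:smooth}(a), $s+wW/a_n$ satisfies \textbf{(B1)} with limit $V+wW$, and it satisfies \textbf{(B2)}. Put $X_w=X+wQ^\top W$. Since $B^+W$ is independent of $(V,Q^\top W)$, the limit in Theorem~\ref{thm:main} is
\[
\xi_w=U+wB^+W-\E[\mu(X)\mid X_w].
\]
For bounded continuous $\varphi$,
\[
\|\mu(X)-\E[\mu(X)\mid X_w]\|_2\le\|\mu(X)-\varphi(X_w)\|_2\to\|\mu(X)-\varphi(X)\|_2
\]
as $w\to0$, and the right side can be made arbitrarily small. So $\xi_w\to\xi(V)$ in $L^2$.

For each integer $j$, the law of the normalized error with $w=1/j$ converges to that of $\xi_{1/j}$ in the bounded Lipschitz metric, uniformly over $|h|\le j$. Take $w_n=1/j_n$ with $j_n\to\infty$ sufficiently slowly.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}

\begin{proof}[Proof for Proposition~\ref{prop:laplace}]
If $B^\top t=0$, then $t^\top V$ is a function of $Q^\top V$ and is uncorrelated with $c^\top AV$. The following moment therefore equals the corresponding fourth cumulant:
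\[
\E[(c^\top AV)(t^\top V)^3]=12\sum_j(A^\top c)_j\lambda_j^4t_j^3 .
\]
If it is nonzero, the centered variable $\E[c^\top AV\mid Q^\top V]$ is not zero. Theorem~\ref{thm:main}, part~4, gives the strict inequality.

For the lower bound, let $\Delta=\operatorname{diag}(\lambda_j^2)$ and $y=(\Sigma_\psi+\Delta)^{-1}Bh$. Shifting $(G,Z)$ by $\delta(\Sigma_\psi y,\Delta y)$ shifts $V$ by $\delta Bh$, and hence shifts $\xi(V)$ by $\delta h$. A shift of a standard Laplace variable by $d\ge0$ has $\chi^2$-divergence $\frac23e^d+\frac13e^{-2d}-1=d^2+O(d^3)$. The joint shift therefore has divergence $\delta^2y^\top(\Sigma_\psi+\Delta)y+o(\delta^2)$. Apply Cauchy--Schwarz, let $\delta\to0$, and use $\Sigma\preceq2(\Sigma_\psi+\Delta)$ to obtain
\[
(c^\top h)^2\le(c^\top\Gamma c)\,h^\top B^\top(\Sigma_\psi+\Delta)^{-1}Bh\le2(c^\top\Gamma c)\,h^\top\Lambda^{-1}h .
\]
Take $h=\Lambda c$.
\end{proof}

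\begin{proof}[Proof for Proposition~\ref{prop:linf}]
Theorem~\ref{thm:llt} applies with $B=(1,\dots,1)^\top$ and $\Sigma_\psi=\nu I$. It gives $V=G+Z$ in the first regime and $V=Z$ in the second. The noise $Z$ is a $\mathrm{Gamma}(p+1,1)$ variable times an independent uniform vector on $[-1,1]^p$. Thus $\Var(Z)=\frac13(p+1)(p+2)I$, which gives $\Lambda$ in both regimes.

Let $\operatorname{mid}(v)=(\max_jv_j+\min_jv_j)/2$. Since $\operatorname{mid}(v)-B^+v$ is a function of $Q^\top v$, we have $\Gamma=\E\Var(\operatorname{mid}(V)\mid Q^\top V)$. For the same reason, $z\mapsto(\operatorname{mid}(z),Q^\top z)$ scales Lebesgue measure by a constant. Now
\[
|z|_\infty=|\operatorname{mid}(z)|+\tfrac12(\max_jz_j-\min_jz_j),
\]
and the last term depends only on $Q^\top z$. Hence $\operatorname{mid}(Z)$ is standard Laplace and independent of $Q^\top Z$. This gives $\Gamma=2$ in the second regime.

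In the first regime, $|\operatorname{mid}(V)|\le|\operatorname{mid}(Z)|+|G|_\infty$. Since $\E e^{G_j^2/(4\nu)}=\sqrt2$, Jensen's inequality gives $\E|G|_\infty^2\le4\nu\log(\sqrt2\,p)$. The bound follows from $\Gamma\le\E\operatorname{mid}(V)^2$, Minkowski's inequality and $\nu\le1/16$.
\end{proof}

\end{document}
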